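# Nested Sequential Simulation with Gaussian Inner Samples: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence results of Broadie, Du, and Moallemi (2011) for their threshold estimator of the probability of a large loss. The assumptions are theirs: inner samples are conditionally normal with known variance, and the normalized excess loss has a density that is continuously differentiable near zero. With threshold $\gamma$, the bias is $O(\gamma^{-2})$ and a scenario uses $O(\gamma\log\gamma)$ inner samples on average. This gives a mean squared error of $O((k^{-1}\log k)^{4/5})$ for a budget of $k$ inner samples, met in expectation and with probability tending to one. The original analysis of the sampling cost rests on three external results about random walks. We replace it by a single comparison with a geometric random variable.

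## 1. Introduction

A nested simulation estimates the probability of a large portfolio loss in two stages. It draws market scenarios, and then draws inner samples to decide whether the loss in each scenario exceeds a given level. Scenarios far from that level are easy to classify, so sampling them as heavily as the others is wasteful.

Broadie, Du, and Moallemi (2011), henceforth BDM, exploit this with their THRESHOLD estimator. It samples each scenario until an associated random walk leaves an interval $(-\gamma,\gamma)$. Assuming normal inner samples with known variance and a density condition (Assumption 1 below), they show that a budget of $k$ inner samples gives a mean squared error (MSE) of $O(k^{-4/5+\epsilon})$ for every $\epsilon>0$.

Most of their proof concerns the first two moments of the exit time of the walk. Each moment is estimated separately for small and for large drifts. This takes six lemmas, two optional stopping identities, and results of Lorden (1970), Gut (1974), and Pruitt (1981). The present paper obtains the same conclusions from the same assumptions, as follows:

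1. *One pathwise comparison controls the exit time for every drift.*

   Cut the walk into blocks just long enough that each has a fixed chance of moving it by $2\gamma$. The first block that does so forces an exit. The exit time is therefore at most the block length times a geometric random variable whose law depends on neither the drift nor $\gamma$. The overshoot of the boundary never has to be estimated.

2. *One tail bound averages both moments over the scenarios.*

   The block length is essentially $2H$, where $H=\min\{\gamma/|\mu|,\gamma^2\}$ and $\mu$ is the drift. The density condition gives $\mathsf P(H>t)=O(\gamma/t)$. Integrating up to $\gamma^2$ produces the first moment bound $O(\gamma\log\gamma)$ and the second moment bound $O(\gamma^3)$.

The simplification lies in these two steps. For the bias we give a condensed form of BDM's own argument, so that the proof is complete. Beyond elementary probability, the only tool used is optional stopping at a bounded time.

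Section 1.1 discusses earlier work, and Section 2 defines the estimator. Section 3 states the results and derives the MSE rate. Section 4 concludes, and the Appendix contains the remaining proofs.

### 1.1. Literature Review

Lee (1998) and Gordy and Juneja (2010) study estimators with the same number of inner samples in every scenario. Under their regularity conditions, the best such estimator has MSE of order $k^{-2/3}$.

The closest work is BDM, and theirs is the only earlier proof we know of the results below. Our Theorems 1–3 and Corollary 1 are their Theorems 2–4 and Corollary 2, and our Theorem 4 is the conclusion of their Section 5.3. (Numbering refers to their revision of December 13, 2010.) From them we take the random walk formulation, the use of symmetry and an exponential bound for the bias, the variance calculation, and the use of Chebyshev's inequality for the realized cost. They also point out informally that $\gamma/|\mu|$ and $\gamma^2$ are the relevant time scales.

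Cutting a walk into blocks to bound an exit time is a classical device, used by Stein (1946) to show that sequential tests have exponentially bounded sample sizes. Here we choose the block length according to the drift and the threshold, so that the bound can be averaged over scenarios without losing the rate. The exponential bound on the probability of a wrong exit goes back to Wald (1944).

Giles and Haji-Ali (2019) and Haji-Ali, Spence, and Teckentrup (2022) combine adaptive sampling with multilevel Monte Carlo and obtain better complexity for different estimators. In reviewing BDM, the former consider a prescribed sample size of the same capped form as $H$. The latter bound expected work by summing tail probabilities under a linear bound like (4) below. The sampling rules analyzed in both papers have a deterministic cap, which the THRESHOLD estimator lacks.

## 2. Problem Formulation: The Threshold Estimator

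Let $\omega$ be a random scenario with portfolio loss $L(\omega)$. For a fixed level $c$, the target is $\alpha\triangleq\mathsf P(L\ge c)$. Given $\omega$, one can draw i.i.d. inner samples $\hat Z_1,\hat Z_2,\ldots$ with mean $L(\omega)$ and known standard deviation $\sigma(\omega)\in(0,\infty)$. Define the normalized excess loss and the partial sums by

$$
\mu\triangleq\frac{L(\omega)-c}{\sigma(\omega)},\qquad
S_m\triangleq\sum_{j=1}^m\frac{\hat Z_j-c}{\sigma(\omega)},\qquad S_0\triangleq0 .
$$

Thus $\alpha=\mathsf P(\mu\ge0)$, and given $\omega$, the walk $S$ has drift $\mu$ and increments of unit variance.

For a threshold $\gamma>0$, sampling stops at

$$
T\triangleq\inf\{m\ge1:\ |S_m|\ge\gamma\}.
$$

The scenario counts as a large loss if the average of its inner samples is at least $c$, or equivalently if $S_T\ge\gamma$. The THRESHOLD estimator repeats this independently in $n$ scenarios, with walks $S^{(i)}$ and stopping times $T_i$. Its output and its total work are

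$$
\tilde\alpha_{\gamma,n}\triangleq\frac1n\sum_{i=1}^n\mathbb I_{\{S^{(i)}_{T_i}\ge\gamma\}},\qquad
W_{\gamma,n}\triangleq\sum_{i=1}^nT_i .
$$

We write $\bar m(\gamma)\triangleq\mathsf E[T]$ for the expected work per scenario, and $b(\gamma)\triangleq\mathsf E[\tilde\alpha_{\gamma,n}]-\alpha$ for the bias, which does not depend on $n$.

## 3. Analysis

### 3.1. Bias, Variance, and Work

The following is Assumption 2 of BDM.

**Assumption 1.**

1. *Given the scenario, the inner samples are i.i.d. normal.*
2. *The random variable $\mu$ has a density $p$ that is continuously differentiable near $0$.*

Under this assumption $T$ is finite almost surely, by Lemma 1 in the Appendix. The first result controls the bias.

**Theorem 1.** *Under Assumption 1, $b(\gamma)=O(\gamma^{-2})$ as $\gamma\to\infty$.*

The proof is in Appendix A.2. The variance follows at once.

**Corollary 1.** *Under Assumption 1, as $\gamma\to\infty$ and uniformly in $n$,*

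$$
\operatorname{Var}(\tilde\alpha_{\gamma,n})=\frac{\alpha(1-\alpha)}{n}+O(\gamma^{-2}n^{-1}).
$$

**Proof.** The estimator averages $n$ independent indicators with mean $\alpha+b(\gamma)$. The function $x(1-x)$ is $1$-Lipschitz on $[0,1]$, so the variance of each is within $|b(\gamma)|$ of $\alpha(1-\alpha)$. ∎

The next two results concern the expected and the realized work. They are proved in Appendices A.3 and A.4.

**Theorem 2.** *Under Assumption 1, $\bar m(\gamma)=O(\gamma\log\gamma)$ and $\mathsf E[T^2]=O(\gamma^3)$ as $\gamma\to\infty$.*

**Theorem 3.** *Let Assumption 1 hold. Let $C_0,C_1>0$ and $n=n(\gamma)$ satisfy $\bar m(\gamma)\le C_0\gamma\log\gamma$ and $n\ge C_1\gamma$ for all large $\gamma$. Then, for every $\epsilon>0$,*

$$
\lim_{\gamma\to\infty}\mathsf P\left(\frac{W_{\gamma,n}}{n}\ge(C_0+\epsilon)\gamma\log\gamma\right)=0 .
$$

Since $\bar m(\gamma)=O(\gamma^{1+\epsilon})$ for every $\epsilon>0$, Theorem 1 also shows that the bias is $O(\bar m(\gamma)^{-2+\epsilon})$ for every $\epsilon>0$.

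### 3.2. Mean Squared Error for a Given Budget

It remains to choose $\gamma$ and $n$. Part (i) below is BDM's choice. Part (ii) uses the same bounds but keeps track of the logarithm.

**Theorem 4.** *Let Assumption 1 hold, and let $k\to\infty$.*

*(i) If $0<\epsilon<4/5$, $\gamma=\Theta(k^{1/5})$, and $n=\Theta(k^{4/5-\epsilon})$, then the MSE of $\tilde\alpha_{\gamma,n}$ is $O(k^{-4/5+\epsilon})$.*

*(ii) If $\gamma=(k/\log k)^{1/5}$ and $n=\lceil\gamma^4/C_0\rceil$, with $C_0$ as in Theorem 3, then the MSE is $O\big((k^{-1}\log k)^{4/5}\big)$.*

*In both cases, $\mathsf E[W_{\gamma,n}]\le k$ for all large $k$, and $\mathsf P(W_{\gamma,n}>k)\to0$.*

**Proof.** An indicator has variance at most $1/4$, so Theorem 1 gives

$$
\mathsf E\big[(\tilde\alpha_{\gamma,n}-\alpha)^2\big]\le\frac1{4n}+O(\gamma^{-4}).
$$

Both MSE bounds follow by substitution.

In case (i), Theorem 2 gives $\mathsf E[W_{\gamma,n}]=O(k^{1-\epsilon}\log k)=o(k)$, and Markov's inequality gives $\mathsf P(W_{\gamma,n}>k)\to0$.

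In case (ii), $\mathsf E[W_{\gamma,n}]\le C_0n\gamma\log\gamma\sim\gamma^5\log\gamma\sim k/5$. Hence $2C_0n\gamma\log\gamma\le k$ for large $k$, and Theorem 3 with $\epsilon=C_0$ gives $\mathsf P(W_{\gamma,n}>k)\to0$. ∎

## 4. Conclusion

Under Assumption 1, the convergence rate of the THRESHOLD estimator comes from two facts about a walk with drift $\mu$. It exits on the wrong side with probability at most $e^{-2\gamma|\mu|}$. It also exits within a geometric number of blocks of length about $2\min\{\gamma/|\mu|,\gamma^2\}$. Averaging the first fact over scenarios bounds the bias, and averaging the second bounds the work. As in BDM, the theorems do not cover their SEQUENTIAL and ADAPTIVE algorithms, estimated variances, or non-normal inner samples.

## A. Proofs

### A.1. Preliminaries

Write $\mathsf P_u$ and $\mathsf E_u$ for probability and expectation given $\mu=u$. Under $\mathsf P_u$, the increments of $S$ are i.i.d. $N(u,1)$. Replacing $S$ by $-S$ exchanges $u$ with $-u$ and leaves $T$ unchanged.

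By Assumption 1, we can fix $\delta,U>0$ with $p\le U$ and $|p'|\le U$ on $[-\delta,\delta]$. Let $\rho>0$ be the probability that a standard normal variable is at least $2$. Finally, with the convention $\gamma/0=\infty$, set

$$
H(u)\triangleq\min\{\gamma/|u|,\ \gamma^2\}.
$$

**Lemma 1.** *Let $u\in\mathbb R$ and $h\triangleq\lceil2H(u)\rceil$. Under $\mathsf P_u$, we have $T\le hG$ for a geometric random variable $G$ on $\{1,2,\ldots\}$ with success probability $\rho$. In particular, $T<\infty$ almost surely, and*

$$
\mathsf E_u[T]\le\frac{2H(u)+1}{\rho},\qquad
\mathsf E_u[T^2]\le\frac{2\,(2H(u)+1)^2}{\rho^2}. \tag{1}
$$

**Proof.** By symmetry, assume $u\ge0$. Over consecutive blocks of $h$ steps, the walk moves by

$$
S_{jh}-S_{(j-1)h}=hu+\sqrt h\,\xi_j,\qquad j\ge1,
$$

where the $\xi_j$ are independent standard normal variables. If $H(u)=\gamma/u$, then $hu\ge2\gamma$. If $H(u)=\gamma^2$, then $2\sqrt h\ge2\gamma$. In either case, a block with $\xi_j\ge2$ moves the walk by at least $2\gamma$.

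Let $G$ be the first $j$ with $\xi_j\ge2$. The points $S_{(G-1)h}$ and $S_{Gh}$ cannot both lie in $(-\gamma,\gamma)$, so $T\le hG$. The bounds (1) follow from $h\le2H(u)+1$, $\mathsf E_u[G]=1/\rho$, and $\mathsf E_u[G^2]=(2-\rho)/\rho^2$. ∎

### A.2. The Bias

**Proof of Theorem 1.** For $u>0$, let $q(u)\triangleq\mathsf P_u(S_T\le-\gamma)$ be the probability of a wrong exit. Since $\mathsf E_u[e^{-2uS_1}]=1$, the process $e^{-2uS_m}$ is a positive martingale under $\mathsf P_u$. Stopping it at $\min\{T,m\}$ gives

$$
1\ge e^{2\gamma u}\,\mathsf P_u(T\le m,\ S_T\le-\gamma).
$$

Letting $m\to\infty$, we obtain

$$
q(u)\le e^{-2\gamma u}. \tag{2}
$$

The error $\mathbb I_{\{S_T\ge\gamma\}}-\mathbb I_{\{\mu\ge0\}}$ has conditional mean $-q(u)$ given $\mu=u$. By symmetry, it has conditional mean $q(u)$ given $\mu=-u$. Hence

$$
b(\gamma)=\int_0^\infty q(u)\,\big[p(-u)-p(u)\big]\,du. \tag{3}
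$$

For $u\le\delta$, the bracket is at most $2Uu$ in absolute value. For $u>\delta$, we have $q(u)\le e^{-2\gamma\delta}$, and the absolute value of the bracket integrates to at most $1$. So (2) and (3) give

$$
|b(\gamma)|\le2U\int_0^\infty ue^{-2\gamma u}\,du+e^{-2\gamma\delta}
=\frac{U}{2\gamma^2}+e^{-2\gamma\delta}=O(\gamma^{-2}).\qquad∎
$$

### A.3. The Expected Work

**Proof of Theorem 2.** Let $\gamma\ge1$ and $A\triangleq\max\{2U,1/\delta\}$. Then

$$
\mathsf P(|\mu|\le x)\le Ax\qquad\text{for all }x>0. \tag{4}
$$

This holds for $x\le\delta$ because $p\le U$ on $[-\delta,\delta]$, and for $x>\delta$ because then $Ax\ge1$.

Write $H=H(\mu)$. We have $H\le\gamma^2$, and (4) gives $\mathsf P(H>t)\le\mathsf P(|\mu|\le\gamma/t)\le A\gamma/t$ for all $t>0$. Integrating this tail bound,

$$
\mathsf E[H]\le\gamma+\int_\gamma^{\gamma^2}\frac{A\gamma}{t}\,dt=\gamma+A\gamma\log\gamma,
\qquad
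\mathsf E[H^2]\le\int_0^{\gamma^2}2t\,\frac{A\gamma}{t}\,dt=2A\gamma^3 .
$$

Averaging (1) over $\mu$ now gives $\mathsf E[T]=O(\gamma\log\gamma)$ and $\mathsf E[T^2]=O(\gamma^3)$. ∎

### A.4. The Realized Work

**Proof of Theorem 3.** For large $\gamma$, the times $T_i$ are i.i.d. with mean at most $C_0\gamma\log\gamma$, and $n\ge C_1\gamma$. By Chebyshev's inequality and Theorem 2,

$$
\mathsf P\left(\frac{W_{\gamma,n}}{n}\ge(C_0+\epsilon)\gamma\log\gamma\right)
\le\frac{\mathsf E[T^2]}{n\,(\epsilon\gamma\log\gamma)^2}
=O\!\left(\frac1{(\log\gamma)^2}\right),
$$

which tends to zero. ∎
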